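\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\ep}{\hbox{ }\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{A Principal Minor Criterion and Sharp H\"older Stability for Uniquely Solvable Tensor Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bai, Huang and Wang proved that the complementarity problem of a strong $P$ tensor has the property of global uniqueness and solvability (GUS-property). We improve both the hypothesis and the conclusion of this theorem. We characterize the GUS-property for all tensors by strict semi-positivity, the signs of the Jacobians of the principal sub-tensors, and finiteness of fibres. We then introduce oriented $P$ tensors, which are defined by sign conditions alone, properly include the strong $P$ tensors, and have the GUS-property. Finally, for every tensor of order $m$ and dimension $n\geq2$ with the GUS-property, we prove a H\"older estimate with exponent $(m-1)^{-(n-1)}$ for the solution along each smooth path of data. If the principal sub-tensors are nonsingular, this exponent also gives a global H\"older estimate and a global error bound. It is optimal for all $m$ and $n$, and for even $m$ it is optimal among strong $P$ tensors.
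\vspace{3mm}

\noindent {\bf Key words:}\hspace{2mm} Tensor complementarity problem; Global uniqueness and solvability; Strong $P$ tensor; Oriented $P$ tensor; H\"older stability\vspace{3mm}

\noindent {\bf Mathematics Subject Classifications (2020):}\hspace{2mm} 90C33; 90C31; 15A69; 14P10
\end{abstract}

\section{Introduction}

By the theorem of Samelson, Thrall and Wesler \cite{stw}, a linear complementarity problem has the property of global uniqueness and solvability (GUS-property) exactly when the principal minors of its matrix are positive. The solution is then a Lipschitz function of the constant vector \cite{fp}. Song and Qi \cite{sq15} asked whether $P$ tensors characterize the GUS-property for tensor complementarity problems. Bai, Huang and Wang \cite{bhw} showed that they do not. Their main theorem states that the GUS-property holds for {\it strong $P$ tensors}, whose associated polynomial maps are $P$-functions on $\R^n$.

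Later work showed that the $P$-function property is needed only on the nonnegative orthant; see Gowda \cite[Theorem 6.1]{g} and Liu, Li and Vong \cite{llv}. Further sufficient conditions are given in \cite[Theorem 5.4]{glqx} and \cite[Proposition 6.3]{g}. Equivalent forms of the GUS-property are also known: the normal map is bijective \cite{mk}, or each instance has at most one solution \cite[Proposition 6.2]{g}. These are themselves uniqueness statements. On stability, Hieu \cite{h} proved an upper H\"older property for $R_0$ tensors with an unspecified exponent. Pham and Nguyen \cite{pn} obtained error bounds for polynomial complementarity problems, with explicit exponents taken from general effective \L ojasiewicz inequalities. This leaves two questions. {\it What replaces the principal minor criterion for tensors, and what replaces Lipschitz continuity?}

For the first question, we give a necessary and sufficient condition in which the Jacobian determinants of the principal sub-tensors act as principal minors. It includes a finiteness condition on fibres, which cannot be omitted even for $P$ tensors. A homological argument shows that this condition is automatic for a new class, the {\it oriented $P$ tensors}. The class contains all strong $P$ tensors, as well as tensors whose maps are not $P$-functions on the orthant. For the second question, we show that the sharp H\"older exponent is $(m-1)^{-(n-1)}$. It holds along smooth paths under the GUS-property alone, and it holds uniformly when the principal sub-tensors are nonsingular.

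Sect.~2 fixes the notation and the tools. Sect.~3 proves the criterion. Sect.~4 treats oriented $P$ tensors and also characterizes strong $P$ tensors by principal minors. Sect.~5 proves the stability results, and Sect.~6 concludes.

\section{Preliminaries}

Let $T_{m,n}$ be the space of real tensors of order $m\geq2$ and dimension $n$. For $\A=(a_{i_1\cdots i_m})\in T_{m,n}$ we write $d:=m-1$ and $F(x):=\A x^{m-1}$, so that
$$
F_i(x)=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad i\in[n]:=\{1,\ldots,n\}.
$$
Given $q\in\R^n$, the problem TCP$(q,\A)$ asks for $x\in\R^n$ with
$$
x\geq0,\qquad F(x)+q\geq0,\qquad x^T(F(x)+q)=0.
$$
We say that $\A$ has the {\bf GUS-property} if there is exactly one solution for each $q$. That solution is then denoted by $x(q)$. We use the maximum norm, and $[x]_+$ is the positive part of $x$.

The letter $\alpha$ denotes a nonempty subset of $[n]$, and $\R^\alpha_{++}$ is the open positive orthant of $\R^\alpha$. The principal sub-tensor $\A_\alpha$ consists of the entries of $\A$ with all indices in $\alpha$. Put
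$$
F^\alpha(u):=\A_\alpha u^{m-1},\qquad \Delta_\alpha(u):=\det DF^\alpha(u),\qquad u\in\R^\alpha.
$$
If $\bar u\in\R^n$ extends $u$ by zeros, then $F^\alpha(u)=F(\bar u)_\alpha$, and $\Delta_\alpha(u)$ is the principal minor of the Jacobian matrix $DF(\bar u)$ indexed by $\alpha$. For $m=2$, the $\Delta_\alpha$ are the usual principal minors.

\begin{Definition}
A tensor $\A\in T_{m,n}$ is called
\begin{itemize}
\item[(i)] {\bf strictly semi-positive} if $\max_i x_iF_i(x)>0$ for all nonzero $x\geq0$;
\item[(ii)] a {\bf $P$ tensor} if $\max_i x_iF_i(x)>0$ for all nonzero $x\in\R^n$;
\item[(iii)] a {\bf strong $P$ tensor} if $F$ is a $P$-function on $\R^n$, that is, $\max_i(x_i-y_i)(F_i(x)-F_i(y))>0$ for all $x\neq y$ in $\R^n$;
\item[(iv)] {\bf totally nonsingular} if no $F^\alpha$ has a zero in $\C^\alpha\setminus\{0\}$.
\end{itemize}
\end{Definition}

Condition (iv) says that every $\A_\alpha$ has nonzero determinant in the sense of \cite{hhlq}. It holds outside a proper algebraic subset of $T_{m,n}$. It implies that all complex fibres of $F^\alpha$ are finite: by homogeneity they are bounded, and a bounded complex algebraic set is finite.

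By compactness and homogeneity, there is $\gamma>0$ such that
\begin{equation}\label{gamma}
\max_i x_iF_i(x)\geq\gamma\|x\|^m
\end{equation}
for all $x\geq0$ in case (i), and for all $x\in\R^n$ in case (ii).

We use the Brouwer degree $\deg(f,\Omega,y)$; see \cite[Sect.~2.1]{fp}. For a continuous proper map $f:\R^k\to\R^k$, it takes a single value $\deg f$ for all $y$ and all bounded open $\Omega\supseteq f^{-1}(y)$. At a regular value it counts preimages with the signs of their Jacobians. In particular, {\it if $f$ is injective and $\deg f=1$, then $\det Df\geq0$ wherever $f$ is smooth.}

We also use the following standard facts \cite{bcr}.
\begin{itemize}
\item[(S1)] A semialgebraic set has the same dimension as its Zariski closure. A semialgebraic map does not raise dimension, and it preserves dimension if its fibres are finite. The set $Y$ of points with infinite fibre is semialgebraic. If $Y\neq\emptyset$, its preimage has dimension greater than $\dim Y$.
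\item[(S2)] A continuous semialgebraic map on a compact set is H\"older continuous with some positive exponent. A continuous semialgebraic map on $[0,\varepsilon)$ is given near $0$ by a convergent power series in $t^{1/N}$, for some integer $N\geq1$.
\item[(S3)] Let $H_j$ denote Borel--Moore homology with coefficients in $\mathbb{Z}/2$. For a locally closed semialgebraic set $Z$, the space $H_j(Z)$ is finite-dimensional and vanishes for $j>\dim Z$. Also, $H_j(\R^k)=0$ for $j\neq k$. A nonempty real algebraic set $X$ has a fundamental class, so $H_{\dim X}(X)\neq0$ (Borel and Haefliger; see \cite[Chapter 11]{bcr}).
\end{itemize}

The questions of the introduction now read as follows.
\begin{itemize}
\item[{\bf Q1}] {\it How do the forms $\Delta_\alpha$ determine whether $\A$ has the GUS-property?}
\item[{\bf Q2}] {\it When $\A$ has the GUS-property, what is the best H\"older exponent for $x(q)$ in terms of $m$ and $n$?}
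\end{itemize}

\section{Answer to {\bf Q1}}

Consider the following conditions.
\begin{itemize}
\item[(C1)] $\A$ is strictly semi-positive.
\item[(C2)] $\Delta_\alpha\geq0$ on $\R^\alpha_{++}$ for every $\alpha$.
\item[(C3)] The restriction of $F^\alpha$ to $\R^\alpha_{++}$ has finite fibres for every $\alpha$.
\end{itemize}
We begin with examples showing that no two of them imply the third.

\begin{Example}
Let $n=2$, $m=6$ and $F_1+\mathrm{i}F_2=(x_1+\mathrm{i}x_2)^5$. Both one-dimensional sub-tensors give the map $u\mapsto u^5$, and $\Delta_{\{1,2\}}=25(x_1^2+x_2^2)^4$. Conditions (C2) and (C3) hold, but (C1) fails because $F(1,1)=(-4,-4)$.

The $P$ tensor with $F(x)=(x_1(x_1-x_2)^2,x_2^3)$, taken from \cite{bhw}, satisfies (C1) and (C3). It violates (C2), because $\Delta_{\{1,2\}}=3x_2^2(x_1-x_2)(3x_1-x_2)$.
\end{Example}

\begin{Example}\label{ex-arc}
Let $n=3$ and $m=6$. Put $s=x_1^2+x_2^2$, $p=x_1+x_2$, $h=s-x_3^2$, and
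$$
U=h(2x_3^3+sp),\qquad V=h^2(x_1-x_2),\qquad F=(U+V,\;U-V,\;x_3^5).
$$
For $x_3=0$ we have $F=2s^2(x_1,x_2,0)$. Hence $\A$ is a $P$ tensor, and $\Delta_\alpha\geq0$ for $\alpha\subseteq\{1,2\}$. Also $\Delta_{\{3\}}=5x_3^4$. For the other index sets we may take $x_3=1$ by homogeneity, and then
$$
\Delta_{\{i,3\}}=5(10x_i^4-9x_i^2+4x_i+1)\quad(i=1,2),
$$
$$
\Delta_{\{1,2,3\}}=20h^2(5s^2-s-p^2+2p).
$$
For $x_1,x_2\geq0$ we have $\sqrt s\leq p\leq\sqrt{2s}$. The arithmetic--geometric mean inequality gives $10x_i^4+4x_i\geq9x_i^2$ and $s^2+2\sqrt s\geq3s$. Thus (C2) holds. However, $F=(0,0,1)$ on the quarter circle $s=x_3=1$, $x\geq0$. So (C3) fails, and this whole arc solves TCP$((0,0,-1)^T,\A)$.
\end{Example}

The next lemma uses a known degree argument from the theory of open mappings; see Gamboa and Ronga \cite{gr} and the proofs of Theorems 3.1 and 3.2 of Dinh and Pham \cite{dp}.

\begin{Lemma}\label{count}
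Let $f:\R^k\to\R^k$ be continuous and proper, with $\deg f=1$. Suppose that on each open orthant $f$ is polynomial, and $\det Df$ is nonnegative and not identically zero. Then $f$ is surjective, and each finite fibre of $f$ is a single point.
\end{Lemma}

{\bf Proof.}
Surjectivity follows from $\deg f\neq0$. Let $\Sigma$ consist of the coordinate hyperplanes and the zeros of $\det Df$ in the open orthants. By (S1), both $\Sigma$ and $E:=f(\Sigma)$ have empty interior. For $y'\notin E$, the degree $\deg(f,\Omega,y')$, when defined, is the number of preimages of $y'$ in $\Omega$. In particular, $y'$ has exactly one preimage in $\R^k$.

Suppose that a finite fibre $f^{-1}(y)$ contains two points. Choose disjoint open balls $B_1,B_2$ about them whose boundaries miss the fibre. Choose an open ball $O$ about $y$ that misses $f(\partial B_1\cup\partial B_2)$. The open set $B_j\cap f^{-1}(O)$ contains a point outside $\Sigma$. By the inverse function theorem, $f(B_j)\cap O$ has nonempty interior, so it contains a point outside $E$. Therefore $\deg(f,B_j,\cdot)$, which is constant on $O$, is positive there. Every point of $O\setminus E$ then has preimages in both balls, a contradiction.
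\ep

\begin{Theorem}\label{main}
A tensor $\A\in T_{m,n}$ has the GUS-property if and only if (C1), (C2) and (C3) hold. In that case the map $q\mapsto x(q)$ is continuous and semialgebraic, and
\begin{equation}\label{growth}
\gamma\|x(q)\|^d\leq\|q\|.
\end{equation}
\end{Theorem}

{\bf Proof.}
As in \cite{mk}, we work with the normal map
$$
\Phi(z):=F([z]_+)-[-z]_+.
$$
The map $z\mapsto[z]_+$ is a bijection from $\Phi^{-1}(-q)$ onto the solution set of TCP$(q,\A)$, with inverse $x\mapsto x-F(x)-q$. Thus the GUS-property means that $\Phi$ is bijective.

{\bf Part 1}. We compute the Jacobian and the degree of $\Phi$. On the negative orthant, $\Phi$ is the identity. On the open orthant whose positive coordinates are indexed by $\alpha$, the matrix $D\Phi(z)$ is block triangular with diagonal blocks $DF^\alpha(z_\alpha)$ and $I$. Hence
\begin{equation}\label{jac}
\det D\Phi(z)=\Delta_\alpha(z_\alpha).
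\end{equation}

Assume (C1), and put $x=[z]_+$. Since $x_i\Phi_i(z)=x_iF_i(x)$, inequality (\ref{gamma}) gives
\begin{equation}\label{proper}
\gamma\|x\|^d\leq\|\Phi(z)\|.
\end{equation}
Together with $[-z]_+=F(x)-\Phi(z)$, this shows that $\Phi$ is proper. If all coordinates of $\Phi(z)$ are negative, then $x_iF_i(x)\leq0$ for all $i$, so $x=0$ and $\Phi(z)=z$. A point of the open negative orthant is therefore its own only preimage, and $\deg\Phi=1$.

{\bf Part 2}. We prove sufficiency. By (C3), (S1) and Sard's theorem, no $\Delta_\alpha$ vanishes identically. By (C2) and Part 1, Lemma \ref{count} applies to $\Phi$. Suppose that $\Phi(z)=y$. If $z\leq0$, then $z=y$. Otherwise, with $\alpha=\{i:z_i>0\}$,
$$
F^\alpha(z_\alpha)=y_\alpha,\qquad z_i=y_i-F_i([z]_+)\quad(i\notin\alpha).
$$
By (C3), there are finitely many such $z$. Hence $\Phi$ is bijective. Being proper and continuous, it is a homeomorphism. So $x(q)=[\Phi^{-1}(-q)]_+$ is continuous and semialgebraic, and (\ref{proper}) gives (\ref{growth}).

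{\bf Part 3}. We prove necessity. Condition (C1) is known to be necessary \cite{sq16}; the argument is short. Suppose that $x\geq0$ has nonempty support $\alpha$ and $F(x)_\alpha\leq0$. Then both $x$ and $0$ are solutions for the vector with entries $q_i=|F_i(x)|$, which is impossible.

By Part 1, the bijection $\Phi$ is now proper with $\deg\Phi=1$. Its Jacobian is thus nonnegative, and (\ref{jac}) gives (C2). Finally, let $u,v\in\R^\alpha_{++}$ satisfy $F^\alpha(u)=F^\alpha(v)$. Take $q_\alpha=-F^\alpha(u)$, and take the other entries of $q$ large. Then $\bar u$ and $\bar v$ both solve TCP$(q,\A)$, so $u=v$. This proves (C3).
\ep

In two important cases, only sign conditions remain.

\begin{Corollary}\label{cor}
\begin{itemize}
\item[(i)] A totally nonsingular tensor has the GUS-property if and only if (C1) and (C2) hold.
\item[(ii)] If (C1) holds and $\Delta_\alpha>0$ on $\R^\alpha_{++}$ for every $\alpha$, then $\A$ has the GUS-property. For $m\leq3$, the converse is also true.
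\end{itemize}
\end{Corollary}

{\bf Proof.}
Total nonsingularity implies (C3), which gives (i). If $\Delta_\alpha>0$ on $\R^\alpha_{++}$, the fibres in (C3) are discrete and semialgebraic, hence finite. For $m\leq3$ we have
$$
F^\alpha(u+tv)-F^\alpha(u-tv)=2t\,DF^\alpha(u)v.
$$
A zero of $\Delta_\alpha$ in $\R^\alpha_{++}$ would therefore contradict the injectivity proved in Part 3.
\ep

Since $P$-matrices are strictly semi-positive, the case $m=2$ of (ii) is the theorem of \cite{stw}.

\section{Oriented $P$ Tensor and Related Properties}

Example \ref{ex-arc} shows that a $P$ tensor satisfying (C2) may have a curve of solutions. We now show that this cannot happen if the sign condition holds on all of $\R^\alpha$.

\begin{Definition}
A tensor $\A\in T_{m,n}$ is an {\bf oriented $P$ tensor} if it is a $P$ tensor and $\Delta_\alpha\geq0$ on $\R^\alpha$ for every $\alpha$.
\end{Definition}

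The forms $\Delta_\alpha$ may have nontrivial zeros, and $\A$ need not be totally nonsingular. The key step is the following lemma. Its use of fundamental classes is modelled on Borel's proof that injective endomorphisms of nonsingular real algebraic varieties are surjective \cite{b}.

\begin{Lemma}\label{inj}
Let $f:\R^k\to\R^k$ be a proper polynomial map of Brouwer degree one, with $\det Df\geq0$ everywhere. Then $f$ is bijective.
\end{Lemma}

{\bf Proof.}
The map $f$ is surjective, so $\det Df\not\equiv0$ by Sard's theorem. By Lemma \ref{count}, it suffices to show that the set $Y$ of points with infinite fibre is empty. Suppose not. Let $W$ be the Zariski closure of $Y$ in $\R^k$, and put $X=f^{-1}(W)$ and $e=\dim X$. Then $X$ is a real algebraic set, and (S1) gives
$$
e\geq\dim f^{-1}(Y)>\dim Y=\dim W.
$$
In particular $W\neq\R^k$. By surjectivity $X\neq\R^k$, so $e<k$.

By Lemma \ref{count}, $f$ restricts to a proper continuous bijection from $\R^k\setminus X$ onto $\R^k\setminus W$. These two sets are therefore homeomorphic. For $Z=X$ and for $Z=W$, we have $H_{e+1}(Z)=0$ and $H_e(\R^k)=0$. The long exact sequence of the closed subset $Z$ gives
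$$
0\longrightarrow H_{e+1}(\R^k)\longrightarrow H_{e+1}(\R^k\setminus Z)\longrightarrow H_e(Z)\longrightarrow0.
$$
Hence $H_e(X)$ and $H_e(W)$ have the same dimension over $\mathbb{Z}/2$. But (S3) gives $H_e(X)\neq0$ and $H_e(W)=0$, a contradiction.
\ep

\begin{Lemma}\label{degone}
Let $\A$ be a $P$ tensor, and let $f=F^\alpha+g$, where the components of $g$ are polynomials of degree less than $d$. Then $f$ is proper and has Brouwer degree one.
\end{Lemma}

{\bf Proof.}
Applying (\ref{gamma}) to $\bar u$, we get $\max_iu_if_i(u)\geq\frac{\gamma}{2}\|u\|^m$ for large $\|u\|$. Thus $f$ is proper, and the linear homotopy from $f$ to the identity has no zero of large norm.
\ep

For a diagonal matrix $S$ with diagonal entries $\pm1$, let $\A^S$ be the tensor with entries $S_{i_1i_1}\cdots S_{i_mi_m}a_{i_1\cdots i_m}$. Its associated map is $x\mapsto SF(Sx)$.

\begin{Theorem}\label{oriented}
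Every oriented $P$ tensor has the GUS-property. More precisely, $\A$ is an oriented $P$ tensor if and only if $\A^S$ has the GUS-property for every $S$.
\end{Theorem}

{\bf Proof.}
We have $x_i(SF(Sx))_i=(Sx)_iF_i(Sx)$. Hence all $\A^S$ satisfy (C1) exactly when $\A$ is a $P$ tensor. The Jacobian determinant of the sub-tensor $(\A^S)_\alpha$ is $\Delta_\alpha(S_{\alpha\alpha}u)$. By continuity, all $\A^S$ satisfy (C2) exactly when every $\Delta_\alpha$ is nonnegative on $\R^\alpha$. When both statements hold, Lemmas \ref{inj} and \ref{degone} show that each $F^\alpha$ is injective on $\R^\alpha$. Then all $\A^S$ satisfy (C3). The result follows from Theorem \ref{main}.
\ep

If $\A$ is a strong $P$ tensor, then each $F^\alpha$ is injective, and it has Brouwer degree one by Lemma \ref{degone}. Hence $\Delta_\alpha\geq0$, and $\A$ is an oriented $P$ tensor. So Theorem \ref{oriented} contains the main theorem of \cite{bhw}. The inclusion of classes is strict for every even $m\geq4$ and every $n\geq2$.

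\begin{Example}
Let $m=2k+2$ with $k\geq1$, and let $F(x)=h(x)^kx$, where
$$
h(x)=5x_1^2-9x_1x_2+5x_2^2+x_3^2+\cdots+x_n^2.
$$
The form $h$ is positive definite, and $\Delta_\alpha(u)=(m-1)h(\bar u)^{k|\alpha|}$. Thus $\A$ is an oriented $P$ tensor. On the other hand,
$$
F_1(2,4,0,\ldots,0)=2\cdot28^k>3\cdot17^k=F_1(3,4,0,\ldots,0).
$$
So $F$ is not a $P$-function even on the nonnegative orthant.
\end{Example}

Nonnegativity of all principal minors of $DF$ characterizes $P_0$-functions \cite{mr}. For $P$ tensors, Lemma \ref{inj} upgrades this to the strict property. It also identifies the difference between the two classes: orientation tests the minor indexed by $\alpha$ only at points supported in $\alpha$.

\begin{Proposition}
Let $m\geq3$. A tensor $\A\in T_{m,n}$ is a strong $P$ tensor if and only if it is a $P$ tensor and all principal minors of $DF(x)$ are nonnegative for all $x\in\R^n$.
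\end{Proposition}

{\bf Proof.}
For $c\in\R^{[n]\setminus\alpha}$, put $f_c(u)=F(u,c)_\alpha$. This map differs from $F^\alpha$ by terms of degree less than $d$. If $\A$ is a strong $P$ tensor, then $f_c$ is injective. It has Brouwer degree one by Lemma \ref{degone}, so $\det Df_c\geq0$.

Conversely, assume the stated conditions. Suppose that $x\neq y$ and $(x_i-y_i)(F_i(x)-F_i(y))\leq0$ for all $i$. Let $\alpha=\{i:x_i\neq y_i\}$, and let $c$ consist of the common remaining coordinates. Define a diagonal matrix $\Lambda$ by
$$
\Lambda_{ii}=-\frac{F_i(x)-F_i(y)}{x_i-y_i}\geq0,\qquad i\in\alpha.
$$
The map $f(u)=f_c(u)+\Lambda u$ satisfies $f(x_\alpha)=f(y_\alpha)$. Its Jacobian $\det(Df_c+\Lambda)$ is a nonnegative combination of principal minors of $Df_c$, the empty minor being $1$. By Lemmas \ref{inj} and \ref{degone}, $f$ is injective, a contradiction.
\ep

\section{Answer to {\bf Q2}}

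In this section $n\geq2$, and
$$
L:=(m-1)^{n-1}=d^{\,n-1}\geq d.
$$
We first show that no exponent larger than $1/L$ is possible. The example is a homogeneous version of the classical chain example for \L ojasiewicz exponents \cite[Example 1]{k}.

\begin{Example}\label{sharp}
Let
$$
F_i(x)=x_i^d-x_{i+1}x_n^{d-1}\quad(1\leq i\leq n-2),\qquad F_{n-1}(x)=x_{n-1}^d,\qquad F_n(x)=x_n^d.
$$
If $i$ is the largest index with $x_i\neq y_i$, then $F_i(x)-F_i(y)=x_i^d-y_i^d$. Hence $\A$ is a strong $P$ tensor when $m$ is even. Taking $y=0$, with $x$ nonnegative or complex, shows that $\A$ is strictly semi-positive and totally nonsingular for every $m$. Since $\Delta_\alpha(u)=\prod_{i\in\alpha}(d\,u_i^{d-1})$, Corollary \ref{cor} gives the GUS-property.

For $q(t)=(0,\ldots,0,-t,-1)^T$ with $t\geq0$, the solution has $x_n=1$ and $x_i=t^{1/d^{n-i}}$ for $i<n$. Therefore
$$
\|x(q(t))-x(q(0))\|=t^{1/L},\qquad 0\leq t\leq1.
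$$
\end{Example}

The next theorem shows that this is the worst possible behaviour along a smooth path.

\begin{Theorem}\label{path}
Let $\A\in T_{m,n}$ have the GUS-property, and let $q:\R\to\R^n$ be of class $C^\infty$. Then, for every $t_0$,
\begin{equation}\label{pathest}
\|x(q(t))-x(q(t_0))\|=O(|t-t_0|^{1/L})\qquad\mbox{as } t\to t_0.
\end{equation}
If $q$ is polynomial, then $t\mapsto x(q(t))$ is H\"older continuous with exponent $1/L$ on every compact interval.
\end{Theorem}

{\bf Proof.}
For (\ref{pathest}), it suffices to consider $t_0=0$ and $t\downarrow0$.

{\bf Part 1}. We replace $q$ by a polynomial path that avoids critical values. By Theorem \ref{main} and (S2), $x(\cdot)$ is H\"older continuous near $q(0)$ with some exponent $\theta>0$. Fix an integer $K\geq1/\theta$. Let $p(t)$ be the Taylor polynomial of $q$ at $0$ of order $K-1$, plus $t^Kb$ with $b\in\R^n$. Then $p(0)=q(0)$, and
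$$
\|x(p(t))-x(q(t))\|=O(t^{K\theta})=O(t).
$$
So it suffices to prove (\ref{pathest}) for $p$, with one choice of $b$.

By the algebraic Sard theorem, the critical values of $F^\alpha:\C^\alpha\to\C^\alpha$ lie in the zero set of a nonzero polynomial $R_\alpha$. Choose $b$ so that $R_\alpha(-p(1)_\alpha)\neq0$ for all $\alpha$. Each polynomial $t\mapsto R_\alpha(-p(t)_\alpha)$ is then nonzero. Hence, for all small $t>0$, every complex solution of
\begin{equation}\label{system}
F^\alpha(z)=-p(t)_\alpha
\end{equation}
is nonsingular. By B\'ezout's theorem, there are at most $d^{|\alpha|}$ solutions.

{\bf Part 2}. We prove the estimate for $p$. Suppose first that $x(p(0))=0$, so that $p(0)\geq0$. For $x=x(p(t))$, complementarity gives
$$
x_iF_i(x)=-x_ip_i(t)\leq\|x\|\,\|p(t)-p(0)\|.
$$
By (\ref{gamma}), $\|x\|=O(t^{1/d})=O(t^{1/L})$.

Now suppose that $x(p(0))\neq0$. Since $x(p(t))$ is continuous and semialgebraic, its support is a fixed set $\alpha$ for small $t>0$, and $\alpha$ contains the support of $x(p(0))$. By (S2),
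$$
x(p(s^N))_\alpha=\varphi(s)
$$
for small $s\geq0$, where $\varphi$ is a vector of convergent power series and $\varphi(0)\neq0$. Take $N$ minimal. The identity $F^\alpha(\varphi(s))=-p(s^N)_\alpha$ extends to small complex $s$. By homogeneity, each of the series
$$
\zeta\,\varphi(\omega s),\qquad \zeta^d=1,\quad\omega^N=1,
$$
solves (\ref{system}) with $t=s^N$.

These $dN$ series are distinct. Indeed, the constant term determines $\zeta$. If $\varphi(\omega s)\equiv\varphi(\omega's)$ with $\omega\neq\omega'$, then $\varphi$ is a series in $s^j$, where $j>1$ is the order of $\omega/\omega'$. Since $j$ divides $N$, this contradicts minimality.

Distinct convergent series take distinct values for all small $s>0$. Part 1 therefore gives $dN\leq d^{|\alpha|}\leq d^n$, that is, $N\leq L$. Consequently
$$
\|x(p(t))-x(p(0))\|=\|\varphi(t^{1/N})-\varphi(0)\|=O(t^{1/L}).
$$

{\bf Part 3}. Let $q$ be polynomial. By (S2), $x(q(t))$ has a convergent expansion in fractional powers of $|t-t_0|$ on each side of any $t_0$. By (\ref{pathest}), its nonconstant terms have exponents at least $1/L$. Its derivative is thus $O(|t-t_0|^{1/L-1})$. Integration gives H\"older continuity with exponent $1/L$ on a neighbourhood of $t_0$, and compactness finishes the proof.
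\ep

To obtain a constant that does not depend on the path, we use a monic equation for the solutions. Such characteristic polynomials are a standard tool for proper complex polynomial maps; see P\l oski \cite{p}.

\begin{Lemma}\label{monic}
Let $\A$ be totally nonsingular, and let $\ell$ be a linear form on $\C^\alpha$. There is a homogeneous polynomial $P(w,s)$ of degree $L$ on $\C^\alpha\times\C$, in which $s^L$ has coefficient one, such that $P(F^\alpha(z),\ell(z)^d)=0$ for all $z\in\C^\alpha$.
\end{Lemma}

{\bf Proof.}
Put $k=|\alpha|$. Since $F^\alpha$ has no nontrivial zero, $z\mapsto[F^\alpha(z):\ell(z)^d]$ defines a morphism $\mathbb{P}^{k-1}\to\mathbb{P}^k$ whose image misses $[0:\cdots:0:1]$. Its fibres are finite, because those of $F^\alpha$ are. The image is thus a hypersurface, of degree at most $d^{k-1}\leq L$ by B\'ezout's theorem. Its equation contains the pure power of $s$, since it does not vanish at $[0:\cdots:0:1]$. Normalize this equation and multiply it by a suitable power of $s$.
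\ep

\begin{Theorem}\label{uniform}
Let $\A\in T_{m,n}$ be totally nonsingular and have the GUS-property.
\begin{itemize}
\item[(i)] There is $C>0$ such that, for all distinct $q,q'\in\R^n$,
$$
\|x(q)-x(q')\|\leq C\,(\|q\|+\|q'\|)^{1/d-1/L}\,\|q-q'\|^{1/L}.
$$
\item[(ii)] For each $q$, put $r(x):=\|\min\{x,F(x)+q\}\|$. There is $C_q>0$ such that
$$
\|x-x(q)\|\leq C_q\big(r(x)+r(x)^{1/L}\big)\qquad\mbox{for all }x\in\R^n.
$$
\end{itemize}
\end{Theorem}

{\bf Proof.}
{\bf Part 1}. We prove (i). The constants $C_1,C_2,\ldots$ depend only on $\A$. Put
$$
\delta=\|q-q'\|,\qquad R=\|q\|+\|q'\|,\qquad \eta=R^{1/d-1/L}\delta^{1/L}.
$$
Let $\ell$ be one of the forms $\ell_0(x)=x_1+\cdots+x_n$ and $\ell_i(x)=\ell_0(x)+x_i$, $i\in[n]$. Then
\begin{equation}\label{ell}
\|x\|\leq\ell(x)\leq(n+1)\|x\|\qquad\mbox{for }x\geq0.
\end{equation}
Since $x_i=\ell_i(x)-\ell_0(x)$, it suffices to bound $|\ell(x(q))-\ell(x(q'))|$ by a constant times $\eta$.

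Let $P_\alpha$ be given by Lemma \ref{monic} for the restriction of $\ell$ to $\C^\alpha$. Define
$$
\Gamma:=\{0\}\cup\big\{|\zeta|^{1/d}:\ \zeta\in\C,\ P_\alpha(-q_\alpha,\zeta)=0\mbox{ for some }\alpha\big\}.
$$
This set has at most $2^nL$ elements. Take any $p$ on the segment from $q$ to $q'$, and put $\sigma=\ell(x(p))$. We claim that $\sigma$ lies within a constant times $\eta$ of $\Gamma$.

If $\sigma^d\leq\delta$, then $\sigma\leq\delta^{1/d}\leq\eta$, because $\delta\leq R$ and $d\leq L$. Suppose that $\sigma^d>\delta$, and let $\alpha$ be the support of $x(p)$. Then $F^\alpha(x(p)_\alpha)=-p_\alpha$, so $P_\alpha(-p_\alpha,\sigma^d)=0$. By (\ref{ell}) and $\|p-q\|\leq\delta<\sigma^d$, both $\|p_\alpha\|$ and $\|q_\alpha\|$ are at most $C_1\sigma^d$. The partial derivatives of $P_\alpha$ are homogeneous of degree $L-1$. Hence
$$
|P_\alpha(-q_\alpha,\sigma^d)|=|P_\alpha(-q_\alpha,\sigma^d)-P_\alpha(-p_\alpha,\sigma^d)|\leq C_2\,\delta\,\sigma^{d(L-1)}.
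$$
As $P_\alpha(-q_\alpha,\cdot)$ is monic of degree $L$, one of its roots $\zeta$ satisfies $|\sigma^d-\zeta|\leq C_3\delta^{1/L}\sigma^{d-d/L}$. It follows that
$$
\big|\sigma-|\zeta|^{1/d}\big|\leq\frac{\big|\sigma^d-|\zeta|\big|}{\sigma^{d-1}}\leq C_3\,\delta^{1/L}\sigma^{1-d/L}\leq C_4\eta.
$$
The last step uses $d\leq L$ and $\sigma\leq(n+1)(R/\gamma)^{1/d}$, which follows from (\ref{growth}) and (\ref{ell}). Taking $C_4\geq1$, we have proved the claim in both cases.

By continuity, $\sigma$ takes every value between $\ell(x(q))$ and $\ell(x(q'))$ as $p$ runs over the segment. That interval is therefore covered by at most $2^nL$ intervals of length $2C_4\eta$. This proves (i).

{\bf Part 2}. We prove (ii). Put $v=\min\{x,F(x)+q\}$ and $y=x-v$. Then $\min\{y,F(x)+q-v\}=0$, so
$$
y=x(q'),\qquad q':=q-v+F(x)-F(y).
$$
When $x$ ranges over a bounded set, $q'$ is bounded and $\|q'-q\|$ is at most a constant times $r(x)$. Since $\|x-y\|=r(x)$, part (i) gives the required bound on every bounded set.

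Since $x(0)=0$, there is $c>0$ with $\|\min\{u,F(u)\}\|\geq c$ whenever $\|u\|=1$. For real $a,b$ and $\lambda\geq1$, we have $|\min\{\lambda a,\lambda^db\}|\geq\lambda|\min\{a,b\}|$. Therefore $r(x)\geq c\|x\|-\|q\|$ for $\|x\|\geq1$. For large $\|x\|$, this bounds $\|x-x(q)\|$ by a constant times $r(x)$.
\ep

Example \ref{sharp} shows that the exponent $1/L$ cannot be increased in Theorem \ref{path} or in either part of Theorem \ref{uniform}. For part (ii), note that $x(q(t))$ has residual at most $t$ in TCP$(q(0),\A)$.

Theorem \ref{path} applies to every strong $P$ tensor. Theorem \ref{uniform} applies to a relatively open and dense set of them. Indeed, let $\A$ be a strong $P$ tensor, so that $m$ is even \cite{bhw}, and let $\mathcal I$ be the identity tensor. Then $\A+\varepsilon\mathcal I$ is a strong $P$ tensor for $\varepsilon>0$. It is totally nonsingular for all but finitely many $\varepsilon$, because the determinant of each of its principal sub-tensors is a monic polynomial in $\varepsilon$ \cite{hhlq}.

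\section{Conclusions}

We replaced the sufficient condition of Bai, Huang and Wang by the necessary and sufficient conditions (C1)--(C3). They reduce to sign conditions for totally nonsingular tensors and for tensors of order three. We also introduced oriented $P$ tensors. They properly include the strong $P$ tensors, and they are exactly the tensors that have the GUS-property after every change of signs of the variables.

For every tensor with the GUS-property, we proved that the solution satisfies a H\"older estimate along smooth paths with the optimal exponent $(m-1)^{-(n-1)}$. The uniform estimate and the error bound with this exponent were proved under total nonsingularity. We do not know whether that assumption can be removed from Theorem \ref{uniform}.

\end{document}
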